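# The Airy line ensemble at large Dyson index, and its tails at every Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Airy$_\beta$ line ensemble, the edge limit of Dyson Brownian motion. We prove that, as $\beta\to\infty$, the whole ensemble satisfies a large deviation principle with speed $\beta$. The rate function is an explicit, strictly convex action, whose optimal paths solve an infinite Calogero–Moser system. The same principle holds when the number of particles tends to infinity with $\beta$ at any rate.

We then show that this action also governs the tails at finite $\beta$. Fix a number of times and keep $\beta$ bounded away from zero. The log-probability that the top line lies above prescribed levels at all these times, or below them at all these times, is $-\beta\Phi+O((1+\beta\Phi)^{4/5})$, where $\Phi$ is the least action. The error is uniform in $\beta$, in the times and in the levels. Both results follow from a property of Dyson Brownian motion proved here: the sum of its $k$ largest particles is a convex function of the driving noise.

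## I. Introduction

### A. Background

The largest eigenvalues of the Gaussian $\beta$-ensemble converge to minus the spectrum of the stochastic Airy operator (SAO). The first of them has the Tracy–Widom law [2]. When the eigenvalues evolve by Dyson Brownian motion, the limit is a stationary family of random curves $A^\beta_1\ge A^\beta_2\ge\cdots$, called the Airy$_\beta$ line ensemble [3–5]. For $\beta=2$ it is determinantal [6]. For general $\beta$ it is much less explicit, and the SAO describes it at only one time.

As $\beta\to\infty$ the curves freeze at the zeros $\zeta_1>\zeta_2>\cdots$ of the Airy function, with Gaussian fluctuations of order $\beta^{-1/2}$ [7, 8]. Comtet, Le Doussal and Smith [1] studied fluctuations of order one at a single time. By a saddle-point calculation for the SAO, they expressed the rate function through Painlevé II. They left open the large deviations of the dynamics, and the question whether the limits of large $\beta$ and large matrix size commute. They also expected the optimal fluctuation method to remain valid in the far tails when $\beta$ is not large. This paper settles the first two questions, and proves the third statement for joint tails at several times.

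The closest rigorous results concern other regimes.

- For a fixed number of particles and a bounded time interval, large-$\beta$ path principles are known on the circle and on Jordan curves [9, 10]. At the edge, however, infinitely many particles each carry their own noise, and the relaxation time diverges.
- At fixed $\beta$, the one-point tails are known [2], now to all orders [11].
- For $\beta=2$, sharp multi-point upper tails follow from the tangent method of Ganguly and Hegde [12].
- Hydrodynamic large deviations of the Airy lines are studied in [13]. For the global spectrum they go back to [14].

We know of no earlier sharp estimate of the multi-time tails for general $\beta$.

### B. Summary of main results

Write $x_{ij}=x_i-x_j$ and $S_k(x)=x_1+\dots+x_k$. In the edge variables of [1], Dyson Brownian motion is

$$
dA=-\nabla W_N(A)\,dt+\sqrt{2/\beta}\,dB,\qquad W_N(x)=\frac\gamma2\sum_{i=1}^N(x_i+\mu)^2-\sum_{i<j}\ln x_{ij},\tag{1}
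$$

where $\gamma=\frac12N^{-1/3}$ and $\mu=2N^{2/3}$.

Let $\mathcal X$ be the space of sequences of continuous functions on $\mathbb R$, with the topology of the seminorms $\|a\|_n=\max_{k\le n}\sup_{|t|\le n}|a_k(t)|$. We regard a path of $N$ particles as an element of $\mathcal X$ by appending the constant lines $\zeta_k$, $k>N$. We use three known facts, valid for every $\beta>0$.

- **(F1)** Equation (1) has a unique ordered solution, along which each $1/A_{ij}$ is locally integrable [15]. The law proportional to $e^{-\beta W_N}$ is invariant. We denote the two-sided stationary solution by $A^{\beta,N}$.
- **(F2)** As $N\to\infty$, $A^{\beta,N}$ converges in law in $\mathcal X$ to the Airy$_\beta$ line ensemble $A^\beta=A^{\beta,\infty}$ [3, Theorem 1.2]. Equation (1) fixes our unit of time.
- **(F3)** The sequence $-A^\beta(0)$ is distributed as the spectrum of $-\partial_y^2+y+\frac2{\sqrt\beta}b'(y)$ on $(0,\infty)$ with a Dirichlet condition, where $b$ is a Brownian motion. The eigenvalues obey the min–max principle, and $C_c^\infty(0,\infty)$ is a form core [2].

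Our first result is deterministic. Let $w:\mathbb R\to\mathbb R^N$ be continuous, with $w(0)=0$. A *solution driven by $w$* is a continuous path $x_1\ge\dots\ge x_N$, with each $1/x_{ij}$ locally integrable, such that

$$
x(t)-x(s)=w(t)-w(s)-\int_s^t\nabla W_N(x(u))\,du,\qquad\int_{-\infty}^0e^{\gamma t}|x(t)|\,dt<\infty.\tag{2}
$$

**Theorem 1 (convexity in the noise).** Let $x^{(1)},\dots,x^{(n)}$ be solutions driven by $w^{(1)},\dots,w^{(n)}$. Let $x$ be a solution driven by a convex combination $\sum_\alpha p_\alpha w^{(\alpha)}$. Then for all $k\le N$ and all $t$,

$$
S_k(x(t))\le\sum_\alpha p_\alpha S_k(x^{(\alpha)}(t)).\tag{3}
$$

To state the second result, let $g(r)=r^{-2}+2r-3$ for $r>0$, and $g(r)=+\infty$ for $r\le0$. This function is nonnegative, strictly convex on $(0,\infty)$, and zero at $r=1$. Define

$$
U(x)=\sum_{i\ne j}\frac1{(\zeta_i-\zeta_j)^2}\;g\!\left(\frac{x_i-x_j}{\zeta_i-\zeta_j}\right),\tag{4}
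$$

$$
I(a)=\frac14\int_{-\infty}^{\infty}\Big[\sum_{k\ge1}\dot a_k(t)^2+U(a(t))\Big]dt.\tag{5}
$$

Formula (5) applies if every $a_k$ is locally absolutely continuous and $a_k(t)-\zeta_k\to0$ as $k\to\infty$ for every $t$. Otherwise $I(a)=+\infty$.

**Theorem 2 (large Dyson index).**

(a) The action $I$ has compact level sets in $\mathcal X$ and is strictly convex where it is finite.

(b) As $\beta\to\infty$, $A^\beta$ satisfies the large deviation principle in $\mathcal X$ with speed $\beta$ and rate function $I$. So does $A^{\beta,N(\beta)}$, for any $N(\beta)\to\infty$.

(c) Constrain $(a(t_1),\dots,a(t_m))$ to a closed convex set for which the least action is finite. Then the minimizing path is unique and its lines never meet. Away from the times $t_j$ it solves

$$
\ddot a_k=\frac12-2\sum_{j\ne k}\frac1{(a_k-a_j)^3},\qquad k\ge1.\tag{6}
$$

Thus the curves $a_k(t)-t^2/4$ follow the rational Calogero–Moser dynamics [16] in imaginary time. Restricting $I$ to one time gives back the variational problems of [1] and their Painlevé II formula (Proposition 5).

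The third result does not require $\beta$ to be large. Fix $k$ and $m$. For $\mathbf t,\mathbf s\in\mathbb R^m$ define

$$
\begin{aligned}
P^\pm_\beta(\mathbf t,\mathbf s)&=\mathbb P\big(\pm[S_k(A^\beta(t_j))-s_j]\ge0\text{ for all }j\le m\big),\\
\Phi^\pm(\mathbf t,\mathbf s)&=\min\big\{I(a):\ \pm[S_k(a(t_j))-s_j]\ge0\text{ for all }j\le m\big\}.
\end{aligned}\tag{7}
$$

For $k=1$, the $P^\pm_\beta$ are the joint upper and lower tails of the Airy$_\beta$ process.

**Theorem 3 (tails at every Dyson index).** For each $\beta_*>0$ there is $C=C(k,m,\beta_*)$ such that, for all $\beta\ge\beta_*$ and all $\mathbf t,\mathbf s\in\mathbb R^m$,

$$
\big|\ln P^\pm_\beta+\beta\Phi^\pm\big|\le C\,(1+\beta\Phi^\pm)^{4/5}.\tag{8}
$$

Moreover, for all $\beta,\beta'>0$,

$$
P^-_\beta\,P^-_{\beta'}\le P^-_{\beta+\beta'},\qquad P^-_\beta\le e^{-\beta\Phi^-}.\tag{9}
$$

In particular, $\beta^{-1}\ln P^\pm_\beta\sim\frac12\ln P^\pm_2$ whenever $\Phi^\pm\to\infty$. So the Fredholm determinants of the case $\beta=2$ give the leading joint tails of the top line for every $\beta$.

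The upper tail reduces to a one-particle problem. Let

$$
T(\mathbf t,\mathbf s)=\inf\Big\{\frac14\int(\dot f^2+f)\,dt:\ f\ge0,\ f(t_j)\ge s_j\text{ for all }j\Big\}.\tag{10}
$$

**Corollary.** With $S_k(\zeta)$ subtracted from each coordinate of $\mathbf s$ on the right,

$$
k\,T\big(\mathbf t,\mathbf s/k\big)\le\Phi^+(\mathbf t,\mathbf s)\le k\,T\big(\mathbf t,(\mathbf s-S_k(\zeta))/k\big).\tag{11}
$$

Consequently, for every $\beta>0$,

$$
\lim_{L\to\infty}L^{-3/2}\ln P^+_\beta(\sqrt L\,\mathbf t,L\mathbf s)=-\beta\,k\,T(\mathbf t,\mathbf s/k).\tag{12}
$$

For one time and $s>0$ one has $T=\frac23s^{3/2}$. For $\beta=2$ and $k=1$, Eq. (12) is the asymptotic given by the tangent method [12].

### C. Outline of the paper

Section II proves Theorem 1. Section III computes the action for $N$ particles and its edge limit. Section IV proves Theorem 2 and recovers the fixed-time formulas of [1]. Section V proves Theorem 3 and its corollary, and Section VI discusses what remains open. Elementary estimates are collected in two appendices.

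## II. Dyson Brownian motion as a convex function of the noise

For matrices, $S_k$ is convex in the entries by Ky Fan's principle. Theorem 1 gives a substitute that needs no matrix. Related properties are the convexity of the regulator in the Skorokhod reflection problem [17], and the preservation of majorization of polynomial zeros under the backward heat flow [18].

**Proof of Theorem 1.** Forces among the first $k$ particles cancel in pairs. Hence

$$
-S_k(\nabla W_N(x))=D_k(x)-\gamma S_k(x)-\gamma k\mu,\qquad D_k(x)=\sum_{i\le k<j}\frac1{x_{ij}},
$$

with $D_0=D_N=0$. Each $D_k$ is convex on the set of strictly ordered configurations.

Put $y=\sum_\alpha p_\alpha x^{(\alpha)}$ and $z_k=S_k(x-y)$, with $z_0=0$. The drivers cancel in $z_k$, so $z_k$ is locally absolutely continuous. For almost every $t$, convexity of $D_k$, used twice, gives

$$
\dot z_k+\gamma z_k=D_k(x)-\sum_\alpha p_\alpha D_k(x^{(\alpha)})\le D_k(x)-D_k(y)\le\langle\nabla D_k(x),x-y\rangle.
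$$

We claim that the last expression is nonpositive when $z_k=\max_{0\le l\le N}z_l$. This is trivial for $k=0$ and $k=N$. Otherwise put

$$
b_i=\sum_{j>k}x_{ij}^{-2}\quad(i\le k),\qquad c_j=\sum_{i\le k}x_{ij}^{-2}\quad(j>k),\qquad b_0=c_{N+1}=0.
$$

The $b_i$ increase with $i$, and the $c_j$ decrease with $j$. Summation by parts gives

$$
\begin{aligned}
\langle\nabla D_k(x),x-y\rangle&=-\sum_{i\le k}b_i(x_i-y_i)+\sum_{j>k}c_j(x_j-y_j)\\
&=-\sum_{l=1}^k(b_l-b_{l-1})(z_k-z_{l-1})-\sum_{l=k+1}^N(c_l-c_{l+1})(z_k-z_l)\le0.
\end{aligned}
$$

The function $z^*=\max_lz_l\ge0$ is locally absolutely continuous. At almost every time, its derivative is that of a maximizing $z_k$. Therefore $e^{\gamma t}z^*(t)$ is nonincreasing. By (2) it is also integrable near $-\infty$, so it vanishes identically. ∎

The case $n=1$ shows that each driver has at most one solution. Let $\Omega_N$ be the set of drivers that have one, and call the solution $X_N(w)$. The map from solutions to drivers is Borel and injective. By the Lusin–Souslin theorem, $\Omega_N$ and $X_N$ are therefore Borel.

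Let $B$ be a two-sided Brownian motion in $\mathbb R^N$. The stationary solution in (F1) satisfies the integrability condition in (2), by Fubini's theorem. Thus $\sqrt{2/\beta}\,B\in\Omega_N$ almost surely, and we may take

$$
A^{\beta,N}=X_N\big(\sqrt{2/\beta}\,B\big).
$$

The map $X_N$ does not depend on $\beta$.

We will combine convexity with two dimension-free Gaussian inequalities. Let $\mathcal H$ be the Cameron–Martin space, with norm $|h|_{\mathcal H}^2=\int|\dot h|^2dt$. If $\Gamma=-\Gamma$ is a Borel set with $\mathbb P(B\in\Gamma)\ge\frac12$, then

$$
\mathbb P(B\in\Gamma+h)\ge\tfrac12e^{-|h|_{\mathcal H}^2/2},\qquad\mathbb P\big(B\in\Gamma+\{h:|h|_{\mathcal H}\le\rho\}\big)\ge1-e^{-\rho^2/2}.\tag{13}
$$

The first follows from the Cameron–Martin formula and Jensen's inequality. The second follows from Gaussian isoperimetry [19]. Deriving large deviations from (13) is a classical idea, see [20].

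## III. The action and its limit at the edge

### A. Finitely many particles

Expanding the square and cancelling the three-body terms gives Calogero's identity, valid for any $\gamma$ and $\mu$:

$$
U_N(x):=|\nabla W_N(x)|^2=\sum_{i\ne j}x_{ij}^{-2}+\gamma^2\sum_i(x_i+\mu)^2-\gamma N(N-1).\tag{14}
$$

Let $\zeta^N$ be the minimizer of $W_N$. Both $U_N$ and its gradient vanish there. We may therefore subtract from each term of (14) its first-order Taylor polynomial at $\zeta^N$. This gives

$$
U_N(x)=\sum_{i\ne j}(\zeta^N_{ij})^{-2}\,g(x_{ij}/\zeta^N_{ij})+\gamma^2|x-\zeta^N|^2.\tag{15}
$$

For locally absolutely continuous paths of $N$ particles, define

$$
I_N(a)=\frac14\int\big[|\dot a|^2+U_N(a)\big]dt.\tag{16}
$$

Set $I_N=+\infty$ elsewhere on $\mathcal X$. We also write $I_\infty=I$, $U_\infty=U$ and $\zeta^\infty=\zeta$.

**Lemma 1.** For finite $N$, we have $\mathcal H\subset\Omega_N$. The map $X_N$ is a bijection from $\mathcal H$ onto $\{I_N<\infty\}$, and $I_N(X_N(h))=\frac14|h|_{\mathcal H}^2$.

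**Proof.** Let $h\in\mathcal H$. Solve $\dot x=\dot h-\nabla W_N(x)$ starting from $x(-\tau)=\zeta^N$. Along the solution,

$$
\tfrac d{dt}W_N(x)\le\tfrac12|\dot h|^2-\tfrac12U_N(x).
$$

So $x$ stays in a compact set of strictly ordered configurations, independent of $\tau$, and $\int U_N(x)\le|h|^2_{\mathcal H}$. Letting $\tau\to\infty$ along a subsequence gives a bounded solution on $\mathbb R$ with $I_N(x)<\infty$.

Now $|\dot h|^2=|\dot x|^2+U_N(x)+2\frac d{dt}W_N(x)$, and the last term is integrable. Thus $W_N(x(t))$ has limits at $\pm\infty$. Both equal $\min W_N$, because strong convexity gives $W_N-\min W_N\le U_N/(2\gamma)$. This proves the identity.

Conversely, suppose $I_N(a)<\infty$. Then $\dot h=\dot a+\nabla W_N(a)$ defines some $h\in\mathcal H$. By (15), $a-\zeta^N$ is square integrable, so (2) holds and $a=X_N(h)$. ∎

### B. Compactness

Write $\delta_l^N=\zeta^N_l-\zeta^N_{l+1}$, and let $d=x-\zeta^N$ be the displacement. Appendix A shows that $\zeta^N_k\to\zeta_k$, and that $\delta^N_l\le Cl^{-1/3}$ for $l\le N/2$.

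**Lemma 2.** Let $N\le\infty$, and if $N=\infty$ assume $d_k\to0$. There is an absolute constant $C$ such that

$$
|d_k|\le C\big(k^{-1/6}\,U_N(x)^{1/2}+k^{-1}U_N(x)\big),\qquad k\le N/4.\tag{17}
$$

Consequently $I_N(a)\le L$ implies $|a_k(t)-\zeta^N_k|\le K(n,L)$ for all $t$ and all $k\le\min(n,N)$, with $K$ independent of $N$. The set $\bigcup_{N\le\infty}\{I_N\le L\}$ is relatively compact in $\mathcal X$.

**Proof.** We have $g(r)=(r-1)^2(2r+1)/r^2\ge\min\{(r-1)^2,|r-1|\}$. Hence $|r-1|\le g(r)^{1/2}+g(r)$.

Let $r_l=(x_l-x_{l+1})/\delta_l^N$ and $u_l=(\delta^N_l)^{-2}g(r_l)$. Then $\sum_lu_l\le U_N(x)$, and for $l\le N/2$,

$$
|d_l-d_{l+1}|=\delta^N_l|r_l-1|\le C\big(l^{-2/3}u_l^{1/2}+l^{-1}u_l\big).
$$

By Cauchy–Schwarz, $|d_k-d_j|$ is bounded by the right side of (17) whenever $k\le j\le N/2$. If $N=\infty$, let $j\to\infty$. If $N$ is finite, the last term of (15) provides $j\in[N/4,N/2]$ with $d_j^2\le CN^{-1/3}U_N(x)$. This proves (17). For $k>N/4$, the same term gives $|d_k|\le Ck^{1/3}U_N(x)^{1/2}$.

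If $I_N(a)\le L$, every unit interval contains a time at which $U_N\le4L$. Also $|a_k(t)-a_k(s)|\le2\sqrt{L|t-s|}$. These facts give the bound $K(n,L)$, and the Arzelà–Ascoli theorem gives compactness. ∎

### C. Convergence of the actions

**Proposition 3.**

(i) If $N_p\to\infty$, with $N_p=\infty$ allowed, and $a^p\to a$ in $\mathcal X$, then $\liminf_p I_{N_p}(a^p)\ge I(a)$.

(ii) If $I(a)<\infty$, there are $N$-particle paths $a^N\to a$ with $I_N(a^N)\to I(a)$.

**Proof.** (i) We may assume $I_{N_p}(a^p)\le L$. All terms in (15) and (16) are nonnegative. Fatou's lemma and lower semicontinuity of the kinetic energy therefore bound the integral in (5) by the lower limit.

It remains to check that $d_k(t)=a_k(t)-\zeta_k$ tends to zero as $k\to\infty$. By Fatou's lemma there is $t_0$ with $\liminf_pU_{N_p}(a^p(t_0))<\infty$. Then (17) gives $d_k(t_0)\to0$. The same holds at any $t$, because $\sum_k|d_k(t)-d_k(t_0)|^2\le4L|t-t_0|$.

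(ii) *Step 1: only finitely many lines need to move.* Let $d^{(n)}_k=d_k-d_n$ for $k<n$, and $d^{(n)}_k=0$ for $k\ge n$. Since $d_n(0)\to0$ and $\|\dot d_n\|_{L^2}\to0$, we have $d^{(n)}\to d$ in $\mathcal X$.

Since $\sum_n\|\dot d_n\|_{L^2}^2<\infty$, there is a subsequence along which $n\|\dot d_n\|_{L^2}^2\to0$. Along it the kinetic energies converge.

For the potential energy, note that $a_{ij}/\zeta_{ij}$ is an average of $r_i,\dots,r_{j-1}$ with weights $\delta_l/\zeta_{ij}$. Jensen's inequality gives, for $i<j$,

$$
\zeta_{ij}^{-2}\,g(a_{ij}/\zeta_{ij})\le\zeta_{ij}^{-3}\sum_{l=i}^{j-1}\delta_l\,g(r_l).\tag{18}
$$

Passing to $d^{(n)}$ replaces $r_l$ by $1$ for $l\ge n$, so the same right side dominates for every $n$. By (A2), its sum over $i<j$ is at most $C\sum_l\delta_l^{-2}g(r_l)\le CU(a)$, which is integrable in time. Dominated convergence gives $I(\zeta+d^{(n)})\to I(a)$ along the subsequence.

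*Step 2: suppose $d_k=0$ for $k\ge n$.* The ratios $r_l$ are bounded, by Lemma 2, and $\int g(r_l)\,dt<\infty$. Hence $r_l-1\in L^2(\mathbb R)$, and every $d_k$ lies in $H^1(\mathbb R)$. Define

$$
a^N_k=\zeta^N_k+\sum_{l=k}^{n-1}\delta^N_l\,(r_l-1).
$$

This path has the same ratios $r_l$, and $a^N_k-\zeta_k^N\to d_k$ in $H^1(\mathbb R)$. So the kinetic energy converges, and the integral of the last term of (15) tends to zero.

Only pairs $i<j$ with $i<n$ contribute to the rest of (15). By Jensen's inequality and (A1), each contributes at most $C_nj^{-4/3}\sum_{l<n}g(r_l)$. Dominated convergence gives $I_N(a^N)\to I(a)$. A diagonal argument combines the two steps. ∎

Lemma 2 and part (i) have the following consequence: *any neighborhood of $\{I\le L\}$ contains $\{I_N\le L\}$ for all large $N$.*

**Proof of Theorem 2(a).** The level sets are compact by Lemma 2 and Proposition 3(i). Every term of (5) is convex. Suppose two paths of finite action give equality in the midpoint inequality. Strict convexity of $g$ forces all their gaps to agree. The condition $a_k-\zeta_k\to0$ then forces the paths to agree. ∎

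## IV. Large-$\beta$ behavior of the Airy line ensemble

### A. Estimates uniform in the number of particles

**Proposition 4.** For every $n$ and $L\ge0$ there is $C$ such that the following hold for all $\beta\ge4$ and all $N\le\infty$:

$$
\mathbb P\big(\|A^{\beta,N}-a\|_n\le C\beta^{-1/2}\big)\ge\tfrac12e^{-\beta I_N(a)}\qquad\text{whenever }I_N(a)\le L,\tag{19}
$$

$$
\mathbb P\Big(\inf_{I_N(a)\le L}\|A^{\beta,N}-a\|_n>C\beta^{-1/2}\Big)\le e^{-\beta L}.\tag{20}
$$

**Proof.** First let $N$ be finite. Let $F(w)=S_k(X_N(w)(t)-\zeta^N)$, where $k\le\min(n,N)$ and $|t|\le n$. For $0<\theta\le\frac12$, consider the convex combinations

$$
h+\theta v=(1-2\theta)h+\theta(2h)+\theta v,\qquad h=\frac{(h+\theta v)+\theta(2h)+\theta(-v)}{1+2\theta}.
$$

Suppose $h\in\mathcal H$, and $\pm v$ and $h+\theta v$ belong to $\Omega_N$. Theorem 1, applied to both combinations, gives

$$
|F(h+\theta v)-F(h)|\le\theta\,\big[F(2h)-2F(h)+\max\{F(v),F(-v)\}\big].\tag{21}
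$$

We now use the ensemble at $\beta=1$. Let $\Gamma$ be the symmetric set of paths $\omega$ such that $\pm\sqrt2\,\omega\in\Omega_N$ and

$$
\|X_N(\pm\sqrt2\,\omega)-\zeta^N\|_n\le M.
$$

By (F2), one value of $M$ makes $\mathbb P(B\in\Gamma)\ge\frac12$ for all $N$.

Take $\theta=\beta^{-1/2}$. Suppose $B=\omega+\sqrt{\beta/2}\,h$, where $\omega\in\Gamma$ and $|h|^2_{\mathcal H}\le4L$. Then $\sqrt{2/\beta}\,B=h+\theta v$ with $v=\sqrt2\,\omega$. By Lemmas 1 and 2, the bracket in (21) is at most $n[3K(n,4L)+M]$. Each coordinate is a difference of two partial sums, so

$$
\|A^{\beta,N}-X_N(h)\|_n\le C\beta^{-1/2}.
$$

Finally, $\frac12|\sqrt{\beta/2}\,h|_{\mathcal H}^2=\beta I_N(X_N(h))$. The two inequalities in (13) now give (19) and (20).

For $N=\infty$, keep $\beta$ fixed and use (F2). To obtain (19), apply the finite-$N$ bound, with $L+1$, to the paths of Proposition 3(ii), and use the portmanteau theorem for closed sets. To obtain (20), use the consequence stated after Proposition 3 and the portmanteau theorem for open sets. ∎

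**Proof of Theorem 2(b).** Let $G$ be open, and let $a\in G$ have finite action. Apply (19) to $a$ if $N=\infty$, and to the paths of Proposition 3(ii) otherwise. This gives

$$
\liminf_{\beta\to\infty}\beta^{-1}\ln\mathbb P(A^{\beta,N}\in G)\ge-I(a).
$$

Next let $Z$ be closed, and let $0\le L<\inf_ZI$. The compact set $\{I\le L\}$ is at positive distance from $Z$ in some seminorm $\|\cdot\|_n$. The same is true of $\{I_N\le L\}$, uniformly for large $N$. So (20) gives $\mathbb P(A^{\beta,N}\in Z)\le e^{-\beta L}$ for large $\beta$. ∎

### B. Optimal paths

**Proof of Theorem 2(c).** Existence and uniqueness follow from part (a). Each gap is Hölder continuous of exponent $\frac12$, and its inverse square is locally integrable. A zero at $t_0$ would make the inverse square at least $c/|t-t_0|$. So the gaps never vanish.

The displacements satisfy $|d_j(t)|\le|d_j(0)|+2\sqrt{I(a)|t|}$. Hence, for fixed $k$, we have $a_{kj}^{-3}=O(j^{-2})$ locally uniformly in time. We may therefore vary the single line $a_k$, on a compact interval avoiding the $t_j$, and differentiate (5) term by term. This gives

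$$
\ddot a_k=2\sum_{j\ne k}\big(\zeta_{kj}^{-3}-a_{kj}^{-3}\big).
$$

The right side is continuous, so the equation holds classically. By (A3) it is Eq. (6). ∎

### C. Fixed time: the stochastic Airy operator and Painlevé II

For $q\in L^2(0,\infty)$, let $E_1(q)<E_2(q)<\cdots$ be the Dirichlet eigenvalues of $-\partial_y^2+y+q$.

**Proposition 5.** For $x\in\mathbb R^n$, with the convention $\min\emptyset=\infty$,

$$
\min\{I(a):a_k(0)=x_k,\ k\le n\}=\min\Big\{\frac18\int_0^\infty q^2:\ E_k(q)=-x_k,\ k\le n\Big\}.\tag{22}
$$

**Proof.** We have $|\int qf^2|\le\|q\|_2\|f\|_2^{3/2}\|f'\|_2^{1/2}$ on the form domain, and that domain embeds compactly in $L^4$. By the min–max principle, each $E_k$ is therefore bounded and weakly continuous on bounded subsets of $L^2$. Hence the right side of (22) has compact level sets.

For continuous $w$ on $[0,\infty)$, define

$$
\Lambda_k(w)=\sup\ \sum_{i=1}^k\int_0^\infty\big[w\,(f_i^2)'-f_i'^2-yf_i^2\big]dy,\tag{23}
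$$

where the supremum is over orthonormal families in $C_c^\infty(0,\infty)$. As a supremum of affine functions, $\Lambda_k$ is convex. By Ky Fan's principle it equals $-\sum_{i\le k}E_i(q)$ when $w'=q$. By (F3), the sequence $\Lambda_k(2b/\sqrt\beta)$, $k\ge1$, has the law of the sequence $S_k(A^\beta(0))$.

The proof of Proposition 4 for finite $N$ used only convexity, tightness at $\beta=1$, and boundedness on Cameron–Martin balls. It therefore applies to the functions $\Lambda_k$. It shows that the right side of (22) is a rate function for $(A^\beta_k(0))_{k\le n}$. By Theorem 2 and the contraction principle, so is the left side. Rate functions are unique [21, Lemma 4.1.4]. ∎

The right side of (22) is the optimal fluctuation problem of [1]. For $n=1$, the gradient of $E_1$ is the square of the normalized ground state. The Lagrange condition then gives $q=\sigma\phi^2$, where

$$
-\phi''+(y+\sigma\phi^2)\phi=-x_1\phi,\qquad\phi(0)=\phi(\infty)=0,\qquad\sigma=\operatorname{sgn}(\zeta_1-x_1).
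$$

Here $\phi>0$ on $(0,\infty)$ if $x_1\ne\zeta_1$. The rate is $\frac18\int\phi^4$, as found in [1].

## V. Joint tails at every Dyson index

Fix $k$, $m$ and the times $\mathbf t$. Constants in this section depend only on $k$, $m$ and $\beta_*$. Put

$$
Y_j=S_k(A^\beta(t_j)-\zeta),\qquad\mathbf r=\mathbf s-S_k(\zeta),\qquad\Psi^\pm(\mathbf r)=\Phi^\pm(\mathbf t,\mathbf s).
$$

Inequalities between vectors are coordinatewise, and a scalar stands for the corresponding constant vector.

### A. One-point estimates

Let $\varphi(x)=\min\{I(a):S_k(a(0)-\zeta)=x\}$. This function is convex, with minimum $\varphi(0)=0$. Appendix B proves two estimates from the SAO. First, for $x\ge0$,

$$
\varphi(x)\le Cx^2,\qquad c\,(x^2+x^3)\le\varphi(-x)\le C\,(x^2+x^3).\tag{24}
$$

Second, for every $\beta_0>0$,

$$
\mathbb P\big(S_k(A^{\beta_0}(0)-\zeta)\ge M(\beta_0)\big)<\frac1{4m},\qquad M(\beta_0)=C\max\{\beta_0^{-1/2},\beta_0^{-5/6}\}.\tag{25}
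$$

Consider the coordinatewise maximum, or minimum, of two paths $a$ and $b$. Each of its gaps lies between the corresponding gaps of $a$ and $b$. Each of its velocities is almost everywhere one of their two velocities. Its action is therefore at most $I(a)+I(b)$. Applying this to $m$ time translates of a one-point minimizer gives

$$
\Psi^+(x)\le m\,\varphi(x),\qquad\Psi^-(-x)\le m\,\varphi(-x),\qquad x\ge0.\tag{26}
$$

So $\Psi^\pm$ are finite on $\mathbb R^m$. They are convex because $I$ is, and hence continuous.

### B. Comparison with a higher temperature

Let $0<\theta\le\frac12$, $\beta_0=\beta\theta^2$ and $M=M(\beta_0)$.

**Lemma 6.** For all $\mathbf r\in\mathbb R^m$,

$$
\mathbb P\big(\mathbf Y\le(1-\theta)\mathbf r+\theta M\big)\ge\tfrac12\,e^{-\beta(1-\theta)^2\Psi^-(\mathbf r)},\tag{27}
$$

$$
\mathbb P\big(\mathbf Y\ge(1+\theta)\mathbf r-\theta M\big)\ge\tfrac12\,e^{-\beta(1+\theta)^2\Psi^+(\mathbf r)},\tag{28}
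$$

$$
\mathbb P\big(\mathbf Y\ge(1-\theta)\mathbf r+\theta M\big)\le e^{-\beta(1-\theta)^2\Psi^+(\mathbf r)}.\tag{29}
$$

**Proof.** Let $F_j(w)=S_k(X_N(w)(t_j)-\zeta^N)$ and $\mathbf Y^N=\mathbf F(\sqrt{2/\beta}\,B)$. By (F2), $\mathbf Y^N\to\mathbf Y$ in law.

For a path $\omega$ write $v=\sqrt{2/\beta_0}\,\omega$, so that $\theta v=\sqrt{2/\beta}\,\omega$. Let $\Gamma$ be the symmetric set on which $\pm v\in\Omega_N$ and $\mathbf F(\pm v)\le M$. By (25), stationarity and (F2), $\mathbb P(B\in\Gamma)\ge\frac12$ for large $N$.

For $\omega\in\Gamma$ and $h\in\mathcal H$, Theorem 1 gives

$$
\begin{aligned}
B=\omega+(1-\theta)\sqrt{\beta/2}\,h\quad&\Longrightarrow\quad\mathbf Y^N\le(1-\theta)\mathbf F(h)+\theta M,\\
B=\omega+(1+\theta)\sqrt{\beta/2}\,h\quad&\Longrightarrow\quad\mathbf Y^N\ge(1+\theta)\mathbf F(h)-\theta M.
\end{aligned}
$$

For the second line, write $h$ as a convex combination of $(1+\theta)h+\theta v$ and $-v$.

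To prove (27), approximate the minimizer for $\Psi^-(\mathbf r)$ by Proposition 3(ii). Lemma 1 gives $h_N$ with $\mathbf F(h_N)\le\mathbf r+o(1)$ and $\frac14|h_N|_{\mathcal H}^2\to\Psi^-(\mathbf r)$. Apply the first implication and the first inequality of (13), then let $N\to\infty$. The proof of (28) is the same, with the second implication.

For (29) we may assume $\Psi^+(\mathbf r)>0$. Take $0\le L<\Psi^+(\mathbf r)$. By the consequence of Proposition 3, for large $N$ every $h$ with $\frac14|h|_{\mathcal H}^2\le L$ has $F_j(h)<r_j$ for some $j$. The first implication and the second inequality of (13) give

$$
\mathbb P\big(Y^N_j>(1-\theta)r_j+\theta M\text{ for all }j\big)\le e^{-\beta(1-\theta)^2L}.
$$

Let $N\to\infty$, and then $L\uparrow\Psi^+(\mathbf r)$. Continuity of $\Psi^+$ lets us replace the strict inequalities by weak ones. ∎

### C. Proof of Theorem 3

We begin with (9). Let $B$ and $B'$ be independent, and let $p=\beta/(\beta+\beta')$. Then

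$$
p\sqrt{2/\beta}\,B+(1-p)\sqrt{2/\beta'}\,B'\ \overset{\rm law}=\ \sqrt{2/(\beta+\beta')}\,B.
$$

If $\mathbf F\le\mathbf r+\varepsilon$ holds at both drivers on the left, then by Theorem 1 it holds at their combination. Letting $N\to\infty$ and then $\varepsilon\downarrow0$ gives $P^-_\beta P^-_{\beta'}\le P^-_{\beta+\beta'}$.

In particular, $\beta^{-1}\ln P^-_\beta\le(n\beta)^{-1}\ln P^-_{n\beta}$ for every integer $n\ge1$. By Theorem 2(b), the upper limit of the right side is at most $-\Phi^-$. This proves (9).

*Upper tail.* Apply (28) at $(\mathbf r+\theta M)/(1+\theta)$, and (29) at $\mathbf r'=(\mathbf r-\theta M)/(1-\theta)$. Convexity of $\Psi^+$ and (26) give

$$
(1-\theta)\beta\big[\Psi^+(\mathbf r)-\theta m\varphi(M)\big]\le-\ln P^+_\beta\le\ln2+(1+\theta)\beta\big[\Psi^+(\mathbf r)+\theta m\varphi(M)\big].
$$

*Lower tail.* Let $\rho=\max_j(-r_j)_+$, so that $\Psi^-(\mathbf r)\ge\varphi(-\rho)$. With $\eta=\theta/(1-\theta)\le1$, we have $\mathbf r'=(1-\eta)\mathbf r+\eta(2\mathbf r-M)$. Convexity, (26) and (24) give

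$$
\Psi^-(\mathbf r')\le\Psi^-(\mathbf r)+2\theta m\,\varphi(-2\rho-M)\le(1+C\theta)\Psi^-(\mathbf r)+C\theta(M^2+M^3).
$$

Now (27), applied at $\mathbf r'$, bounds $P^-_\beta$ from below, and (9) bounds it from above.

For both signs we have shown

$$
\big|\ln P^\pm_\beta+\beta\Phi^\pm\big|\le\ln2+C\theta\,\beta\Phi^\pm+C\theta\beta\,(M^2+M^3).
$$

By (25) and $\beta_0\ge\beta_*\theta^2$,

$$
\theta\beta\,(M^2+M^3)=\theta^{-1}\beta_0(M^2+M^3)\le C\theta^{-1}\big(1+\beta_0^{-3/2}\big)\le C\theta^{-4}.
$$

The choice $\theta=\frac12(1+\beta\Phi^\pm)^{-1/5}$ gives (8). ∎

### D. The upper tail

**Proof of the Corollary.** Raise the first $k$ lines of $\zeta$ by the same amount $f(t)\ge0$. By (A3),

$$
U=2\sum_{i\le k<j}\big[(\zeta_{ij}+f)^{-2}-\zeta_{ij}^{-2}+2f\zeta_{ij}^{-3}\big]\le4f\sum_{i\le k}\sum_{j\ne i}\zeta_{ij}^{-3}=kf.
$$

Here the terms with $i,j\le k$ cancel in pairs. The kinetic term is $k\dot f^2$, which gives the upper bound in (11).

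For the lower bound, apply (14) to the lowest $N-k$ particles, with the same $\gamma$ and $\mu$. That expression is nonnegative. Subtracting it from $U_N$ gives

$$
U_N(x)\ge\gamma^2\sum_{i\le k}(x_i+\mu)^2-2\gamma kN\ge S_k(x),
$$

because $\gamma^2\mu^2=2\gamma N$ and $2\gamma^2\mu=1$.

With $f=(S_k(a))_+/k$, it follows that $I_N(a)\ge\frac k4\int(\dot f^2+f)$. Proposition 3(ii) and lower semicontinuity extend this to $I$. This proves (11).

Finally, $T(\sqrt L\,\mathbf t,L\mathbf s)=L^{3/2}T(\mathbf t,\mathbf s)$. Also $T$ is finite and convex in $\mathbf s$, hence continuous. So (11) and (8) give (12). ∎

## VI. Discussion

The action (5) gives the large-$\beta$ deviations of the entire Airy line ensemble, and the leading joint tails (7) at every $\beta$. Convexity is the common reason. It bounds the effect of the noise on a forced path in terms of the unforced ensemble at a higher temperature. Inequality (21) contains no constant that depends on $N$, which is why the two limits commute.

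Our estimates concern probabilities rather than densities, and they do not give prefactors. We do not expect the exponent $4/5$ to be optimal. At fixed $\beta$, Theorem 3 does not cover events that mix upper and lower constraints.

We have not taken the continuum limit of $\Phi^-$ for deep levels, which should connect it with [13]. Nor have we evaluated $\Phi^\pm$ in closed form for several times. For the top line at one time, the Calogero–Moser problem reduces to Painlevé II by Proposition 5. It is natural to ask whether the problem with $m$ times reduces to a finite isomonodromic system.

## Appendix A: Zeros of Hermite polynomials and of the Airy function

By Stieltjes' theorem, the points $y_k=\zeta^N_k+\mu$ are the zeros of the Hermite function solving

$$
f''+Qf=0,\qquad Q(y)=\gamma^2(R^2-y^2),\qquad R=\mu\sqrt{1+1/(2N)}.
$$

They are symmetric about $0$ and lie in $(-R,R)$. Moreover $\zeta^N_k\to\zeta_k$ for each $k$ [22, §§6.32 and 6.7].

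On $[0,R]$ we have $\frac12(R-y)\le Q(y)\le2(R-y)$. For $k\le(N+1)/2$, Sturm comparison gives $R-y_k\ge(k-1)\pi/\sqrt{2(R-y_k)}$. Hence $R-y_k\ge(k-1)^{2/3}$.

For $2\le k\le N/2$, we have $Q\ge Q(y_k)$ on $[y_{k+1},y_k]$. Sturm comparison then gives $\delta^N_k\le\pi\sqrt2\,(k-1)^{-1/3}$. Since $\delta_1^N$ and $R-\mu$ are bounded and the zeros are ordered,

$$
\delta^N_k\le Ck^{-1/3}\quad(k\le N/2),\qquad-\zeta^N_k\ge ck^{2/3}-C\quad(k\le N).\tag{A1}
$$

The Airy zeros satisfy $\delta_l\asymp l^{-1/3}$, so $\zeta_{ij}\asymp(j-i)j^{-1/3}$ for $i<j$. Summing separately over $j\le2l$ and $j>2l$ gives

$$
\sum_{i\le l<j}\zeta_{ij}^{-3}\le C\sum_{i\le l<j}\frac j{(j-i)^3}\le Cl\le C\delta_l^{-3}.\tag{A2}
$$

By the Airy equation, $\mathrm{Ai}(\zeta_k+y)/y$ is proportional to $1+\zeta_ky^2/6+y^3/12+\cdots$. The third derivative of its logarithm at $0$ is therefore $\frac12$. The Hadamard product expresses the same derivative as $2\sum_{j\ne k}\zeta_{kj}^{-3}$. Thus

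$$
\sum_{j\ne k}\zeta_{kj}^{-3}=\frac14.\tag{A3}
$$

## Appendix B: Two estimates for the stochastic Airy operator

**Proof of (24).** Let $e=-S_k(\zeta)>0$ and $\mathcal E(q)=\sum_{i\le k}E_i(q)$. By Proposition 5, $\varphi(x)$ is the minimum of $\frac18\|q\|_2^2$ subject to $\mathcal E(q)=e-x$. Recall that $\varphi$ is monotone on each half-line. Let $\psi_i$ be the normalized eigenfunctions for $q=0$, and put $\nu=\sum_{i\le k}\psi_i^2$.

Testing with the $\psi_i$ gives $\mathcal E(-\tau\nu)\le e-\tau\|\nu\|_2^2$. Hence $\varphi(x)\le Cx^2$ for $x\ge0$.

The eigenvalues are simple, so $\mathcal E(\tau\nu)=e+\tau\|\nu\|_2^2+o(\tau)$. Hence $\varphi(-x)\le Cx^2$ for small $x\ge0$. For the remaining $x$, take $q(y)=(E-y)_+$ with $E=(e+x)/k$. Then $\mathcal E(q)\ge e+x$, at cost $E^3/24\le Cx^3$.

For the lower bound, suppose $\mathcal E(q)=e+x$. Testing with $\lambda^{-1/2}\psi_i(y/\lambda)$, where $\lambda\ge1$, gives

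$$
e+x\le\lambda e+\lambda^{-1/2}\|q\|_2\|\nu\|_2.
$$

The choice $\lambda=1+x/(2e)$ yields $\|q\|_2^2\ge c(x^2+x^3)$. ∎

**Proof of (25).** For $\beta_0\ge1$, convexity of (23) gives

$$
\Lambda_k(2b/\sqrt{\beta_0})-\Lambda_k(0)\le\beta_0^{-1/2}\,[\Lambda_k(2b)-\Lambda_k(0)].
$$

The bracket is almost surely finite, which proves this case.

For $\beta_0<1$, put $\varepsilon=2/\sqrt{\beta_0}$ and $\ell=\varepsilon^{-2/3}<1$. On $J_j=[j\ell,(j+1)\ell]$, write $\sup_{J_j}|b-b(j\ell)|=\sqrt\ell\,\xi_j$. The $\xi_j$ are copies of $\sup_{[0,1]}|b|$.

With norms taken in $L^2(J_j)$, we have $\sup_{J_j}f^2\le\ell^{-1}\|f\|^2+2\|f\|\|f'\|$. Integration by parts gives

$$
\varepsilon\Big|\int_{J_j}f^2\,db\Big|\le\ell^{-1}\xi_j\big(\ell^{-1}\|f\|^2+4\|f\|\|f'\|\big)\le\|f'\|^2+\ell^{-2}(\xi_j+4\xi_j^2)\|f\|^2.
$$

Summing over $j$, we obtain

$$
\Lambda_1(\varepsilon b)\le\ell^{-2}\sup_{j\ge0}\big(\xi_j+4\xi_j^2-j\ell^3\big).
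$$

By a union bound, the supremum exceeds $u\ge0$ with probability at most $C\ell^{-3}e^{-cu}$. Also $\Lambda_k\le k\Lambda_1$. So the level $C\beta_0^{-2/3}\ln(2/\beta_0)$ suffices in (25), and it is at most $C'\beta_0^{-5/6}$. ∎
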